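# Training stability of support vector classifiers: a transition at exponent 4/3

Claude

*Autonomous unpublished manuscript*

## Abstract

Kutin and Niyogi proved that the maximum margin classifier is almost-everywhere stable on separable data. We determine how much of this stability survives on arbitrary data. Consider the soft margin classifier with an offset and loss $(1-t)_+^p$, where $1\le p<2$, in any fixed dimension $k\ge4$. Averaged over $\sqrt m$ consecutive sample sizes near $m$, its cross-validation stability fails with worst-case probability
$$\Theta\big(\min\{1,\ m^{2/p-3/2}\}\big).$$
Thus the classifier is training stable for every distribution, at almost every sample size, exactly when $p>4/3$.

The lower bound needs no averaging, and one fixed distribution attains it at infinitely many $m$. For $p<4/3$, which includes the usual support vector machine, the classifier can be made to compute a parity of its training set. Replacing one example then changes its true error by almost $1/2$, with probability almost $1/2$.

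## 1 Introduction

A nonconstant algorithm with outputs in $\{-1,1\}$ cannot be uniformly stable. This was one reason for Kutin and Niyogi [12] to introduce *training stability*, which tolerates a small set of bad samples. Their Theorem 6.7 shows that the maximum margin hyperplane is stable: it changes with probability $O(1/m)$ when the number of support vectors is bounded. They ask which other algorithms fit their framework.

The obvious next candidate is the soft margin classifier of Cortes and Vapnik [5], together with its variants that penalize the $p$th power of the slack [4]. It solves a regularized convex program over a class of finite VC dimension, so one might expect it to be stable. We show that this depends on $p$, and we find the exact rate.

Earlier work on these algorithms mostly concerns the real-valued score. Bousquet and Elisseeff [2] prove that the score is uniformly stable for bounded kernels without an offset, and the resulting generalization bounds are now sharp [8, 15]. Hush, Scovel and Steinwart [10] obtain deviation bounds when an offset is present. Koo et al. [11] describe the fitted hyperplane under density assumptions. None of these results controls the predicted label under an arbitrary distribution.

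For labels, the closest results have rate $m^{-1/2}$. Devroye and Wagner [7] prove such an upper bound for certain potential function rules. Rubinstein and Simma [16] show that it is the exact rate for empirical risk minimization over a finite class with several optimal hypotheses. For soft margin classifiers, we know of no published distribution-free upper bound, and no lower bound beyond the $m^{-1/2}$ that comes from a majority vote.

Our main result is Theorem 5.1, which gives the rate in the abstract. The exponent has a short informal explanation. A new example moves the solution through a region in which the objective varies by about $1/m$. Shifting the offset by $\eta$ costs at most about $m\eta^p$, so this region has width at least about $m^{-2/p}$. An oscillation of that width can withstand an imbalance of about $m^{2/p-1}$ between the two labels. The imbalance in a random sample is about $\sqrt m$. These quantities agree at $p=4/3$.

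In Section 3, we build such an oscillation. In Section 4, we prove that no distribution does worse. Section 5 combines the two bounds, and Section 6 lists some open questions.

**Note 1.1** The upper bound is an average over a short window of sample sizes. It does not exclude isolated bad sizes. The lower bound at size $m$ uses instances of norm polynomial in $m$, or equivalently bounded instances with polynomially weak regularization.

## 2 Preliminaries

An example is a pair $z=(x,y)\in\mathbb R^k\times\{-1,1\}$. For $\theta=(w,b)\in\mathbb R^k\times\mathbb R$, the *margin* of $z$ is $\langle\theta,z\rangle=y(w\cdot x+b)$. Throughout,
$$1\le p<2,\qquad \alpha=p-1,\qquad \varphi(t)=(1-t)_+^p .$$

**Definition 2.1** Given a training set $S$, the *soft margin classifier* chooses a minimizer $\theta_S=(w,b)$ of
$$F_S(\theta)=\tfrac12|w|^2+\sum_{z\in S}\varphi(\langle\theta,z\rangle)$$
and outputs $f_S(x)=\operatorname{sign}(w\cdot x+b)$, with $\operatorname{sign}(0)=1$. The minimizer may be chosen by any measurable rule that ignores the order of $S$.

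**Note 2.2** Multiplying the sum by a constant is equivalent to rescaling the instances. Our results therefore hold for every value of the regularization parameter.

We use the zero-one cost. We write $\mathrm{Err}_D$ and $\mathrm{Err}_S$ for true and training error, and $T+z$ for $T$ with the example $z$ added. For $u=(x,y)$, we abbreviate $f(x)$ to $f(u)$.

**Definition 2.3 (Kutin and Niyogi [12])** Let $T\sim D^{n-1}$ and $z,u\sim D$ be independent, and put
$$\delta_D(n)=\Pr\big(f_{T+z}(u)\ne f_{T+u}(u)\big).$$
For $0\le\beta<1$, a symmetric algorithm is, at size $n$:

1. *$(\beta,\delta)$-CV-stable* if $\delta_D(n)\le\delta$;
2. *$(\beta,\delta)$-training-stable* if, in addition, $\Pr(|\mathrm{Err}_T(f_{T+z})-\mathrm{Err}_T(f_{T+u})|>\beta)\le\delta$;
3. *weakly $(\beta,\delta)$-error-stable* if $\Pr(|\mathrm{Err}_D(f_{T+z})-\mathrm{Err}_D(f_{T+u})|>\beta)\le\delta$.

The last notion is the weakest. By [12, Theorem 3.16], CV stability $(\beta,\delta)$ implies weak error stability $(2\beta+2\kappa,2\delta/\kappa)$ for every $\kappa>0$.

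**Definition 2.4** Let $I_m$ be the set of integers in $(m,m+\sqrt m\,]$. We write $\bar\delta_D(m)$ for the average of $\delta_D(n)$ over $n\in I_m$, and
$$\rho(m)=\min\{1,\ m^{2/p-3/2}\}.$$

### 2.1 Uniform convergence

The upper bound uses two standard facts.

**Fact 2.5 ([6, 17])** Let $\mathcal F$ be a family of sets of VC dimension $V\ge1$. Let $D_S$ be the empirical distribution of $S\sim D^n$, where $n\ge2$. For an absolute constant $C$:

1. $\mathbf E\sup_{A\in\mathcal F}|D(A)-D_S(A)|\le C\sqrt{V/n}$.
2. With probability at least $1-1/n$, every $A\in\mathcal F$ satisfies $D(A)\le2D_S(A)+CV(\log n)/n$.

**Fact 2.6 ([13, 18])** A family of sets defined by a single first-order formula over the real field with exponentiation, as its parameters vary, has finite VC dimension.

## 3 Support vector machines and parity

We encode a polyhedron in the training set, an idea that Gärtner, Jaggi and Maria [9] used to construct long regularization paths. Here the vertices alternate between the two sides of a hyperplane, and a random count in the sample decides which vertex is optimal.

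### 3.1 The construction

We work in $\mathbb R^4$. Write $w=(r,s,a,h)$, with coordinate vectors $e_r,e_s,e_a,e_h$. Fix $0<\varepsilon\le1/16$ and let $\mu=(1-3\varepsilon)/2$. Let $\gamma\le1/4$ be a small positive absolute constant, chosen in the proof of Lemma 3.3. For a large integer $m$, called a *scale*, define
$$J=\lceil\sqrt{m/\varepsilon}\,\rceil,\qquad A=\frac{\gamma\varepsilon}m,\qquad B=p(1-\alpha\mu mA)A,$$
$$P=\Big(\frac{\varepsilon m}4\Big(\frac B{128}\Big)^{\alpha}\Big)^{1/p},\qquad H=\frac B{8P}.$$
Then $A/2\le B\le2A$ and $AJ^2\le2\gamma$. Also $P=\Theta(m^{2/p-1})$, so $P\to\infty$ and $mH\to0$. For integers $|i|\le J$, put
$$G_i=Ps+B\Big(\frac{ia}A-(-1)^i\frac h{4H}\Big),\qquad \nu_i=\sqrt{P+Bi^2},\qquad \ell_i=\frac{G_i}{\nu_i}.$$
Each $\ell_i$ is a linear form in $(s,a,h)$, and $\nu_i\le\sqrt m$.

**Example 3.1** Take a set of scales with $\sum m^{-1/4}\le\varepsilon$. The distribution $D$ has three kinds of examples.

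- *Voters.* The example $(0,1)$ has mass $\mu$. The examples $(e_a,-1)$ and $(-e_a,-1)$ have mass $\mu/2$ each. Their margins are $b$, $-a-b$ and $a-b$.
- *Walls.* For each scale $m$ and each $|i|\le J$, there is a positive example with margin $m^3(r-\ell_i)+b$. The walls of scale $m$ share mass $m^{-1/4}$ equally.
- *Pins.* The examples $(e_s-e_h,1)$ and $(-e_s-e_h,-1)$ share the remaining mass equally, so each has mass at least $\varepsilon$. Their margins are $s\pm(b-h)$.

The negative voters determine $a$. The walls make the sign of $h$ alternate as $a$ moves in steps of $A$. The pins then pass that sign to the offset $b$.

Given a sample, let $n_0,n_+,n_-$ count the voters at $0,e_a,-e_a$, and let $j=n_--n_+$. Note that $j$ has the same parity as the number of negative voters.

**Definition 3.2** A sample of size at most $2m$ is *good* at scale $m$ if:

1. it contains every wall of scale $m$ and no wall of a larger scale;
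2. it contains each pin at least $\varepsilon m/2$ times;
3. $|j|<J$, $\ |n_++n_--\mu m|\le2J$, and $|n_0-n_+-n_-|\le P/8$.

### 3.2 The solution on a good sample

**Lemma 3.3** *Suppose $m$ is sufficiently large in terms of $p$, $\varepsilon$ and the smaller scales. If $S$ is good at scale $m$, then every minimizer of $F_S$ satisfies*
$$|b-(-1)^jH|\le\tfrac34H,\qquad |a-Aj|\le\tfrac18A.$$
*In particular, $f_S(0)=(-1)^j$.*

**Proof:** We compare a minimizer $\theta$ with the point $\theta^\circ$ given by
$$s^\circ=1,\quad a^\circ=Aj,\quad h^\circ=b^\circ=(-1)^jH,\quad r^\circ=\max_i\ell_i(\theta^\circ)+2m^{-3}.$$
All asymptotic estimates below are uniform over good samples.

Write $a=A(j+\sigma)$ and $h=(-1)^jH(1+4\zeta)$, and let $R=P/2+B(j^2/2-1/4)$. With $q=i-j$, direct substitution gives
$$G_i-\frac{\nu_i^2}2=R+P(s-1)+Bj\sigma+B\Big(\frac14-\frac{q^2}2+q\sigma-(-1)^q\Big(\frac14+\zeta\Big)\Big).\tag{1}$$

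*The objective at $\theta^\circ$.* We use the identity
$$\frac{\ell_i^2}2=G_i-\frac{\nu_i^2}2+\frac{(G_i-\nu_i^2)^2}{2\nu_i^2}.$$
At $\theta^\circ$, the value of (1) is $R$ when $|q|\le1$, and at most $R-Bq^2/4$ otherwise. Moreover $G_i-\nu_i^2=-B(iq+(-1)^q/4)$. Since $BJ^2\le1$, the last term of the identity is at most $B(|q|+1)^2/(2P)$. Hence $\ell_i(\theta^\circ)^2/2\le R+2B/P$ for every $i$. Since $\ell_j(\theta^\circ)>0$, it follows that
$$\tfrac12(r^\circ)^2\le R+o(B).\tag{2}$$

At $\theta^\circ$, the pins have margin $1$ and the walls of scale $m$ have margin at least $2-H\ge1$. As $m$ grows, $r^\circ\ge\ell_j(\theta^\circ)\to\infty$ while the other coordinates stay bounded. So the walls of smaller scales also have margin at least $1$. Thus only voters incur loss at $\theta^\circ$.

*The walls at $\theta$.* Since $F_S(\theta)\le F_S(0)\le2m$, every margin in $S$ is at least $1-2m$. Both kinds of negative voter occur in $S$, so $b\le2m$. The walls then give $r\ge\ell_i-4m^{-2}$. Therefore
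$$\tfrac12r^2\ge\nu_ir-\tfrac12\nu_i^2\ge G_i-\tfrac12\nu_i^2-4m^{-3/2}.$$
Apply (1) with $q=-1,0,1$, and set $M=\max\{-\zeta,\ |\sigma|+\zeta\}$. We obtain
$$\tfrac12r^2\ge R+P(s-1)+Bj\sigma+BM-o(B).\tag{3}$$
Observe that $|\zeta|\le M$ and $|\sigma|\le2M$.

*The voters.* The function
$$U(\theta)=\tfrac12(s^2+a^2+h^2)+n_0\varphi(b)+n_+\varphi(-a-b)+n_-\varphi(a-b)$$
is convex, and it is differentiable at $\theta^\circ$. There we have $\partial_sU=1$, $|\partial_hU|=H$, and
$$\partial_aU=a^\circ+pn_+(1+a^\circ+b^\circ)^\alpha-pn_-(1-a^\circ+b^\circ)^\alpha,$$
$$\partial_bU=-pn_0(1-b^\circ)^\alpha+pn_+(1+a^\circ+b^\circ)^\alpha+pn_-(1-a^\circ+b^\circ)^\alpha.$$
Expand $(1+x)^\alpha=1+\alpha x+O(x^2)$. We have $J|a^\circ|\le2\gamma$, $m(a^\circ)^2\le2\gamma$ and $m|b^\circ|\to0$. So, with absolute implied constants,
$$\partial_aU=-pj+p\alpha\mu mAj+O(\gamma),\qquad \partial_bU=-p(n_0-n_+-n_-)+O(1).$$
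Choose $\gamma$ small enough that $|A\,\partial_aU+Bj|\le B/8$. For large $m$ we also have $|\partial_bU|+|\partial_hU|\le P/2$. Now $|h-h^\circ|\le4HM$ and $|b-b^\circ|\le|b-h|+4HM$. Convexity and the identity $2PH=B/4$ give
$$U(\theta)-U(\theta^\circ)\ge(s-1)-Bj\sigma-\tfrac12BM-\tfrac12P|b-h|.\tag{4}$$

*The pins.* Let $\xi=1-s+|b-h|$. One of the pins has margin $1-\xi$, so the pins contribute at least $(\varepsilon m/2)\xi_+^p$ to $F_S(\theta)$. Also
$$(P+1)(s-1)\ge P|b-h|-2P\xi_+.$$
Combining these facts with (2), (3), (4) and $F_S(\theta)\le F_S(\theta^\circ)$, we get
$$\tfrac12BM+\tfrac12P|b-h|\le2P\xi_+-\tfrac12\varepsilon m\,\xi_+^p+o(B).\tag{5}$$

The definition of $P$ says that $(\varepsilon m/2)(H/16)^\alpha=2P$. So the right side of (5) is at most $o(B)$ if $\xi\ge H/16$, and at most $B/64+o(B)$ otherwise. For large $m$ it is at most $B/32$. Hence $M\le1/16$ and $|b-h|\le H/2$. This gives $|\sigma|\le1/8$ and $|b-b^\circ|\le3H/4$. ∎

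### 3.3 The lower bound

**Theorem 3.4** *Let $1\le p<2$ and $0<\varepsilon\le1/16$. There is $c>0$ such that, for every sufficiently large $m$, some finitely supported distribution $D$ on $\mathbb R^4\times\{-1,1\}$ satisfies, at every size $n\in I_m$,*
$$\delta_D(n)\ge c\rho(m),$$
$$\Pr\big(|\mathrm{Err}_D(f_{T+z})-\mathrm{Err}_D(f_{T+u})|\ge\tfrac12-5\varepsilon\big)\ge2c\rho(m).$$
*If $p<4/3$, we may take $c=1/4-3\varepsilon$. For each $p$, there is also a single countably supported $D$ that satisfies these bounds for infinitely many $m$.*

**Proof:** For the first claim, use Example 3.1 with the single scale $m$. For the last claim, use scales $m_1<m_2<\cdots$, where $m_{l+1}\ge m_l^8$ and each scale is large enough for Lemma 3.3. The same calculation covers both cases.

Let $m$ be a scale, let $n\in I_m$, and let $T\sim D^{n-1}$. We reveal $T$ in three steps.

1. Reveal the examples that are not voters. Each wall of scale $m$ has mass $\Theta(m^{-3/4})$, and larger scales have total mass $O(m^{-2})$. So conditions 1 and 2 of Definition 3.2 hold with probability $1-o(1)$. By Chebyshev's inequality, the number of voters is within $J$ of $2\mu(n-1)$ with probability at least $1-\varepsilon/2$.

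2. Reveal the labels of the voters. The quantity $Y=n_0-n_+-n_-$ is a sum of at most $2m$ fair signs. Hence $|Y|\le\min\{P/8-1,J\}$ with probability $\Omega(\min\{1,P/\sqrt m\})=\Omega(\rho(m))$. If $p<4/3$, then $P/J\to\infty$ and this probability is at least $1-2\varepsilon$. On the events so far, $|n_++n_--\mu m|\le J+\sqrt m/2\le2J-1$.

3. Reveal the positions of the negative voters. The quantity $j$ is a sum of $\Theta(m)$, and at most $2m$, fair signs. So $2\le|j|\le J-2$ with probability at least $1-2\varepsilon-o(1)$.

All these events hold together with probability $\Omega(\rho(m))$, and with probability at least $1-5\varepsilon$ if $p<4/3$. When they do, adding any voter to $T$ gives a good sample $S$ with $j\ne0$.

For such a sample, Lemma 3.3 gives $f_S(0)=(-1)^j$ and $|a|\ge7A/8>|b|$. Exactly one of the two kinds of negative voter is therefore misclassified. The pins and walls have total mass $3\varepsilon$, so
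$$0\le\mathrm{Err}_D(f_S)-\mu/2-\mu\,\mathbf 1\{j\text{ odd}\}\le3\varepsilon.$$

With probability $2\mu^2$, one of $z,u$ is a positive voter and the other is a negative voter. The two samples then have opposite parities, so their true errors differ by at least $\mu-3\varepsilon\ge1/2-5\varepsilon$. In half of these cases $u=(0,1)$, and then $f_{T+z}(u)\ne f_{T+u}(u)$. Finally, $\mu^2(1-5\varepsilon)\ge1/4-3\varepsilon$. ∎

## 4 Smoothness and stability

We now show that Example 3.1 is optimal up to a constant factor. Assume $1<p<2$ and let $d=k+1$. In this section, $C$ and $c$ denote positive constants that depend only on $k$ and $p$.

The argument has three parts.

1. Lemma 4.1 implies that the near-minimizers of $F_T$ cannot be too tightly concentrated, because the offset is cheap to move.
2. Lemma 4.3 shows that $\theta_{T+z}$ is usually a near-minimizer of $F_T$.
3. Lemma 4.4 shows that the near-minimizers rarely disagree on a test example of small margin.

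Write $\Gamma(t,\Delta)=\varphi(t+\Delta)-\varphi(t)-\varphi'(t)\Delta$, which is nonnegative.

**Lemma 4.1** *The following hold.*

1. $\Gamma(t,\Delta)\le|\Delta|^p$.
2. *If $t<1$ and $g=|\varphi'(t)\Delta|$, then $\Gamma(t,\Delta)\ge\frac\alpha8\min\{g^2/\varphi(t),\ g\}$.*
3. *If $|t|>1/2$ and $t(t+\Delta)\le0$, then $\Gamma(t,\Delta)\ge\alpha/12$.*

**Proof:** The first claim follows by integrating $|\varphi'(t+x)-\varphi'(t)|\le p|x|^\alpha$. For the others, note that $\Gamma(t,\Delta)$ is the integral of $\varphi''(x)|t+\Delta-x|$ over the interval between $t$ and $t+\Delta$.

Let $\xi=1-t>0$. For $|x-t|<\xi$ we have $\varphi''(x)\ge p\alpha\xi^{p-2}/2$. So if $|\Delta|\le\xi$, then
$$\Gamma\ge p\alpha\xi^{p-2}\Delta^2/4\ge\alpha g^2/(8\varphi(t)).$$
If $|\Delta|>\xi$, convexity in $\Delta$ gives $\Gamma\ge(|\Delta|/\xi)\,p\alpha\xi^p/4=\alpha g/4$.

In the third claim, the interval contains $[0,1/2]$ or $[-1/2,0]$. On that subinterval, $\varphi''\ge2\alpha/3$ and $|t+\Delta-x|\ge|x|$. ∎

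Suppose $m\le|T|\le2m$ and $T$ contains both labels. Put $t(z)=\langle\theta_T,z\rangle$. The gradient of $F_T$ vanishes at $\theta_T$, so for $v=(v_w,v_b)$,
$$Q(v):=F_T(\theta_T+v)-F_T(\theta_T)=\tfrac12|v_w|^2+\sum_{z\in T}\Gamma(t(z),\langle v,z\rangle).$$
For $1/m\le\tau\le2$, define
$$K_\tau=\{v:Q(v)\le\tau\},\qquad W_\tau(z)=\max_{v\in K_\tau}|\langle v,z\rangle|.$$
The set $K_\tau$ is compact and convex, with $0$ in its interior. Moving only the offset and using Lemma 4.1(1), we find that
$$W_\tau(z)\ge\eta_\tau:=(\tau/2m)^{1/p}\quad\text{for every }z.\tag{6}$$

Let $\mathcal F$ consist of all sets of the two forms
$$\{z:\varphi(\langle\theta,z\rangle)\ge\sigma,\ |\varphi'(\langle\theta,z\rangle)\langle v,z\rangle|\ge\sigma/d\},$$
$$\{z:|\langle\theta,z\rangle|>\tfrac12,\ \langle\theta,z\rangle\langle\theta',z\rangle\le0\}.$$
By Fact 2.6, its VC dimension is at most $C$. Call $T$ *regular* if it contains both labels and satisfies the conclusion of Fact 2.5(2) for $\mathcal F$.

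**Lemma 4.2** *If $T$ is regular and $\sigma>0$, then*
$$D\{z:\varphi(t(z))\ge\sigma,\ |\varphi'(t(z))|W_\tau(z)\ge\sigma\}\le C\Big(\frac1\sigma\sqrt{\frac\tau m}+\frac{\log m}m\Big).$$

**Proof:** Choose $v_1,\dots,v_d\in K_\tau$ to maximize $|\det(v_1,\dots,v_d)|$. By Cramer's rule, each $v\in K_\tau$ is a combination of these vectors with coefficients in $[-1,1]$. So the set in question is covered by the $d$ sets
$$A_l=\{z:\varphi(t(z))\ge\sigma,\ |\varphi'(t(z))\langle v_l,z\rangle|\ge\sigma/d\}\in\mathcal F.$$
By Lemma 4.1(2), each $z\in T\cap A_l$ contributes at least $c\sigma^2/\varphi(t(z))$ to $Q(v_l)\le\tau$. Also $\sum_{z\in T}\varphi(t(z))\le F_T(0)\le2m$. Counting with multiplicity, the Cauchy–Schwarz inequality gives
$$|T\cap A_l|^2\le2m\sum_{z\in T\cap A_l}\frac1{\varphi(t(z))}\le\frac{Cm\tau}{\sigma^2}.$$
Regularity completes the proof. ∎

**Lemma 4.3** *Let $T$ be regular, and put $e(z)=Q(\theta_{T+z}-\theta_T)$. For $1/m\le\tau\le2$,*
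$$\Pr_z(e(z)>\tau)\le C(m\tau)^{-1/2}.$$

**Proof:** If $e(z)>\tau$, choose $v$ on the segment from $0$ to $\theta_{T+z}-\theta_T$ with $Q(v)=\tau$. By convexity, $F_{T+z}(\theta_T+v)\le F_{T+z}(\theta_T)$. That is,
$$\varphi(t(z))-\varphi(t(z)+\langle v,z\rangle)\ge\tau.$$
Hence $\varphi(t(z))\ge\tau$ and $|\varphi'(t(z))|W_\tau(z)\ge\tau$. Apply Lemma 4.2 with $\sigma=\tau$. ∎

We next bound the mass of the *ambiguous* examples,
$$\mathcal B_\tau(T)=\{u:|t(u)|\le\min\{\tfrac12,W_\tau(u)\}\}.$$
Adding such an example may move the minimizer very little. However, it must noticeably move a Gibbs distribution spread over the near-minimizers, and uniform convergence limits how often that can happen. The volume comparison below is the one Blum and Kalai [1] use for universal portfolios. Caponnetto and Rakhlin [3] also approach stability through near-minimizers, by different methods.

**Lemma 4.4** *Suppose each label has probability at least $m^{-1/2}$. For $1/m\le\tau\le2$,*
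$$\frac1{|I_m|}\sum_{n\in I_m}\mathbf E_{T\sim D^{n-1}}\big[\mathbf 1\{T\text{ regular}\}\,D(\mathcal B_\tau(T))\big]\le\frac C{\sqrt m}\Big(\frac\tau{\eta_\tau}+\log m\Big).$$

**Proof:** For $t\le1/2$ we have $\varphi(t)\ge1/4$ and $|\varphi'(t)|\ge1/2$. So Lemma 4.2, with $\sigma=1/8$, shows that ambiguous examples with $W_\tau>1/4$ have mass at most $C/\sqrt m$.

Divide the others into classes according to $\omega/2<W_\tau(u)\le\omega$, where $\omega\le1/4$ is a power of two. By (6), only $\omega\ge\eta_\tau$ occurs. It suffices to show that each class contributes at most $C\max\{1,\tau/\omega\}/\sqrt m$, since these bounds sum to the stated one.

Fix $\omega$, and let $\chi(x)$ be $x/(2\omega)$ clipped to $[-1,1]$. If $S$ contains both labels, let $\pi_S$ be the distribution on $\mathbb R^d$ with density proportional to $e^{-F_S/\tau}$. Otherwise let $\pi_S$ be the point mass at $\theta_S$. Define the *gain*
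$$g(T,u)=\mathbf E_{\theta\sim\pi_{T+u}}\chi(\langle\theta,u\rangle)-\mathbf E_{\theta\sim\pi_T}\chi(\langle\theta,u\rangle).$$

*The average gain is small.* Let $a_n\in[-1,1]$ be the mean of $\chi(\langle\theta,u\rangle)$ when $S\sim D^n$, $\theta\sim\pi_S$, and $u$ is a fresh example. By symmetry, the first term of $g$ has the same expectation as the average of $\chi$ over the training set $T+u$. The function $\chi$ is an average of threshold functions, so Fact 2.5(1), applied to halfspaces, gives
$$\mathbf E\,g(T,u)\le a_n-a_{n-1}+C/\sqrt m.$$
This telescopes over $I_m$. The average of $\mathbf E\,g$ over $n\in I_m$ is therefore at most $C/\sqrt m$.

*The gain is almost always nonnegative.* The sample $T$ lacks a label with probability at most $2e^{-\sqrt m}$, and $g\ge-2$ in that case. Otherwise, let $X,X'$ be independent copies of $\langle\theta,u\rangle$ under $\pi_T$, and let $\psi=e^{-\varphi/\tau}$. Then
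$$g(T,u)=\frac{\mathbf E\big[\mathbf 1\{X>X'\}(\chi(X)-\chi(X'))(\psi(X)-\psi(X'))\big]}{\mathbf E\,\psi(X)}.$$
Both $\chi$ and $\psi$ are nondecreasing, so $g\ge0$. Monotonicity of $\psi$ also gives $\mathbf E[\psi(X)\mathbf 1\{X\ge x\}]\ge\mathbf E\psi(X)\Pr(X\ge x)$. Thus, for any $x_1<x_2$,
$$g(T,u)\ge(\chi(x_2)-\chi(x_1))\Big(1-\frac{\psi(x_1)}{\psi(x_2)}\Big)\Pr(X\le x_1)\Pr(X\ge x_2).\tag{7}$$

*Ambiguous examples have large gain.* By convexity, $K_{\lambda\tau}\subseteq\lambda K_\tau$ for $\lambda\ge1$. Hence
$$\int e^{-Q(v)/\tau}\,dv=\int_0^\infty e^{-\lambda}\operatorname{vol}\{Q\le\lambda\tau\}\,d\lambda\le(1+d!)\operatorname{vol}(K_\tau).$$
It follows that every translate of $\frac14K_\tau$ inside $\theta_T+K_\tau$ has $\pi_T$-mass at least $c$.

Let $u$ belong to the class under consideration, and write $W=W_\tau(u)$. Choose $v^*\in K_\tau$ with $|\langle v^*,u\rangle|=W$. On $\theta_T+\frac14K_\tau$, the margin of $u$ is within $W/4$ of $t(u)$. On $\theta_T+\frac34v^*+\frac14K_\tau$, it is at distance at least $W/2$ from $t(u)$, always on the same side.

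Since $|t(u)|\le W$, there are $x_1,x_2\in[-2\omega,2\omega]$ with $x_2-x_1=W/4$ for which both probabilities in (7) are at least $c$. For these points, $\chi(x_2)-\chi(x_1)\ge1/16$ and $\varphi(x_1)-\varphi(x_2)\ge\omega/16$. So
$$g(T,u)\ge c\min\{1,\omega/\tau\}.$$
Comparing this with the average gain proves the required bound for the class. ∎

We can now prove the upper bound.

**Theorem 4.5** *Let $1<p<2$. For every distribution $D$ on $\mathbb R^k\times\{-1,1\}$ and every $m\ge2$,*
$$\bar\delta_D(m)\le Cm^{2/p-3/2}.$$

**Proof:** Suppose first that some label has probability below $m^{-1/2}$. Each training mistake contributes at least $1$ to $F_S$. Comparison with $\theta=(0,\pm1)$ shows that the expected training error is at most $4/\sqrt m$. By Fact 2.5(1), the expected true error is at most $C/\sqrt m$. When two predictions differ, one of them is wrong, so $\delta_D(n)$ is at most the sum of these two quantities.

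We may now assume that Lemma 4.4 applies. In particular, $T$ is regular with probability at least $1-C/m$. We compare each of $f_{T+u}$ and $f_{T+z}$ with $f_T$.

*Adding the test example.* We use a monotonicity familiar from leave-one-out stability [14]. The optimality of $\theta_T$ and $\theta_{T+u}$ implies $\varphi(\langle\theta_{T+u},u\rangle)\le\varphi(\langle\theta_T,u\rangle)$. So adding $u$ never turns a correct prediction at $u$ into a mistake. Writing $R_n$ for the expected true error at size $n$, we get
$$\Pr(f_T(u)\ne f_{T+u}(u))=R_{n-1}-\mathbf E\,\mathrm{Err}_{T+u}(f_{T+u})\le R_{n-1}-R_n+C/\sqrt m.$$
The average of this over $I_m$ is at most $C/\sqrt m$.

*Adding another example.* Let $T$ be regular. By Lemma 4.3, the event $e(z)>1$ has probability at most $C/\sqrt m$. Suppose $e(z)\le1$. The set
$$\{u:|t(u)|>\tfrac12,\ t(u)\langle\theta_{T+z},u\rangle\le0\}$$
belongs to $\mathcal F$. By Lemma 4.1(3), it contains at most $12/\alpha$ examples of $T$. Its mass is therefore at most $C(\log m)/m$.

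It remains to consider $u$ with $|t(u)|\le1/2$. Put $\tau_l=2^l/m$, and let $l\ge0$ be least with $e(z)\le\tau_l$. If $f_{T+z}(u)\ne f_T(u)$, then $u\in\mathcal B_{\tau_l}(T)$. By Lemma 4.3, a given value of $l$ has probability at most $C2^{-l/2}$, for every regular $T$. Since $z$ and $u$ are independent given $T$, Lemma 4.4 bounds the average remaining contribution by
$$\frac C{\sqrt m}\sum_{l=0}^{\lceil\log_2m\rceil}2^{-l/2}\Big(2^{l(1-1/p)}m^{2/p-1}+\log m\Big).$$
Because $1-1/p<1/2$, this is at most $Cm^{2/p-3/2}$. All the earlier contributions are of smaller order. ∎

## 5 Training stability and the exponent

Theorems 3.4 and 4.5, together with the trivial bound $\delta_D\le1$, give the main result. For $k>4$, we pad the instances of Example 3.1 with zeros.

**Theorem 5.1** *For fixed $k\ge4$ and $1\le p<2$,*
$$\sup_D\ \bar\delta_D(m)=\Theta\big(\min\{1,\ m^{2/p-3/2}\}\big).$$

For example, the rate at $p=3/2$ is $m^{-1/6}$. The same threshold governs the other notions in Definition 2.3.

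**Corollary 5.2** *Let $k\ge4$ and $1\le p<2$. The following statements about the soft margin classifier are equivalent.*

1. $p>4/3$.
2. *There is a sequence $\beta_m\to0$ such that, for every $D$ and every large $m$, the classifier is $(\beta_m,\beta_m)$-training-stable at all but a $\beta_m$ fraction of the sizes in $I_m$.*
3. *For every $D$, there is a sequence $\beta_m\to0$ such that, for every large $m$, the classifier is weakly $(\beta_m,\beta_m)$-error-stable at some size in $I_m$.*

**Proof:** Fix a position in $T$, let $z'$ be the example there, and let $S^*=(T-z')+z+u$. Each of $T+z$ and $T+u$ arises from $S^*$ by replacing one example with the independent example $z'$. So each of their classifiers disagrees with $f_{S^*}$ at $z'$ with probability $\delta_D(n)$. Hence
$$\mathbf E\,|\mathrm{Err}_T(f_{T+z})-\mathrm{Err}_T(f_{T+u})|\le2\delta_D(n).$$
By Markov's inequality, the classifier is $(\beta,\beta)$-training-stable whenever $\delta_D(n)\le\beta^2/2$.

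If $p>4/3$, Theorem 4.5 and Markov's inequality now give statement 2, with $\beta_m=C\rho(m)^{1/3}$. Statement 2 implies statement 3 by [12, Theorem 3.16], with $\kappa=\sqrt{\beta_m}$. If $p\le4/3$, then $\rho(m)=1$, and the single distribution of Theorem 3.4 contradicts statement 3. ∎

**Remark 5.3** By Fact 2.5, all these classifiers have expected absolute generalization error $O(\sqrt{k/m})$. The ordinary support vector machine in four dimensions therefore generalizes at the usual rate while failing even weak error stability.

## 6 Open questions

One question concerns the averaging in Theorem 4.5. It is used only to telescope two differences between consecutive sample sizes. Does the same bound hold at every size?

A second concerns the dimension. Our example uses four coordinates, and the constant in our upper bound grows quickly with $k$. What is the rate for $k\le3$, and what is the correct dependence on $k$?

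A third concerns bounded data. Our walls are examples of large norm. If the instances lie in the unit ball, how strong must the regularization be before the ordinary support vector machine becomes training stable?
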